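# The Value of Foresight in a Service System with Ranked Servers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Customers arrive in a Poisson stream of rate $\lambda$, with independent service times of mean 1, at servers $S_1,S_2,\ldots$. If each takes the first idle server, the index $L$ of that server is known to have mean $\lambda/2+\frac12\log\lambda+O(1)$. We ask how much of the logarithm can be removed by a dispatcher who knows the entire future, but may neither delay nor move a customer. We give the answer for service-time densities of bounded variation that satisfy a hazard-rate condition, the exponential density among them. If the mean service time must be 1 at every server, the best attainable mean index is $\lambda/2+\bigl(\frac1{2\pi}+o(1)\bigr)\log\lambda$, so that foresight divides the logarithm by exactly $\pi$. If instead the dispatcher is unrestricted and customers are weighted by their service times, the coefficient is $\sigma/(2\pi)$, where $\sigma$ is the essential infimum of the service time. We obtain the corresponding results for all moments.

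**Keywords:** Queueing theory, ranked servers, future information, sum coloring.

## 1. Introduction

Let customers arrive in a Poisson stream of rate $\lambda$ at a sequence $S_1,S_2,\ldots$ of servers, bringing independent, identically distributed service times of mean 1. Write $V$ for the service time of a typical customer in equilibrium, and $L$ for the index of the server that this customer occupies. Under *first-fit*, each customer takes the idle server of least index. Newell [N] studied this system as $\lambda\to\infty$, and Coffman, Kadota and Shepp [C2] studied its largest busy index. Eschenfeldt, Gross and Pippenger [E] proved that, for each integer $m\ge1$,
$$\mathrm{Ex}[L^m]=\frac{\lambda^m}{m+1}+\frac12\,m\lambda^{m-1}\log\lambda+O(\lambda^{m-1}).\tag{1.1}$$
They assume exponential service times, but use only the Erlang loss formula, which holds for every service-time distribution (Sevastyanov [S1]).

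The first term in (1.1) would be present even if the busy servers always formed an initial segment. The logarithm comes from the vacancies among them. Our question is whether these vacancies are due to ignorance of the future, or whether even the best schedule must have them.

By a *rule* we mean any assignment of customers to servers, possibly randomized, that is jointly stationary with the input, and under which each customer has sole use of one server from arrival to departure. A rule may depend on all arrival and service times, past and future.

A dispatcher who knows the service times can lower $\mathrm{Ex}[L]$ merely by sending short customers to the front, as in the storage policies of Goetschalckx and Ratliff [G]. This gain is unrelated to vacancies, and there are two natural ways to exclude it. One is to require the rule to be *impartial*, meaning that $\mathrm{Ex}[V\mid L]=1$. The other is to charge $l^m$ per unit time for the use of $S_l$, so that the cost per customer is $\mathrm{Ex}[VL^m]$. First-fit is impartial, and every impartial rule has $\mathrm{Ex}[VL^m]=\mathrm{Ex}[L^m]$.

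Put $\bar G(s)=\Pr[V>s]$, and let $\sigma$ be the essential infimum of $V$. We assume that $V$ has a density $g$ of bounded variation and that, for some $\beta\ge0$ and $\kappa>0$,
$$g(s+\beta)\ge\kappa\,\bar G(s)\qquad(s\ge0).\tag{1.2}$$
The exponential, shifted exponential and Erlang distributions are examples. Under these assumptions we shall prove, for each integer $m\ge1$, that
$$\inf_{\text{impartial rules}}\mathrm{Ex}[L^m]=\frac{\lambda^m}{m+1}+\Bigl(\frac1{2\pi}+o(1)\Bigr)m\lambda^{m-1}\log\lambda\tag{1.3}$$
and
$$\inf_{\text{all rules}}\mathrm{Ex}[VL^m]=\frac{\lambda^m}{m+1}+\Bigl(\frac\sigma{2\pi}+o(1)\Bigr)m\lambda^{m-1}\log\lambda.\tag{1.4}$$
In the $M/M/\infty$ system, therefore, an impartial dispatcher can divide the logarithmic term by $\pi$ and no more. An unrestricted one can make its coefficient in $\mathrm{Ex}[VL^m]$ vanish.

The closest work we know on foresight concerns admission control. Spencer, Sudan and Xu [S2] showed that future information removes a logarithmic divergence in a single-server queue. Bray [B2] showed that it removes a logarithmic cost in an overloaded two-class loss system. Those problems have one capacity constraint, whereas ours has one for every initial segment of servers, and a definite part of the logarithm can survive. For $m=1$, (1.4) is a weighted sum-coloring problem on a random interval graph. See DeHaan and Friggstad [D] for the worst-case theory, in which sum coloring of interval graphs is computationally hard.

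Our rule pairs each departure with the first later arrival that restores the number of customers to its former value. This is the classical matching of parentheses, which Caracciolo, D'Achille, Erba and Sportiello [C1] used for random assignment with concave costs. We should like the arriving customer to take the server just vacated, and the long vacancies to occur at servers of high index. The difficulty is that a customer who ends one vacancy also begins another, at the same server. We shall therefore select customers whose arrival and departure both lie near suitable vacancies.

Section 2 studies the pairing, and Section 3 proves the lower bounds. Section 4 defines the rule, and Sections 5 and 6 estimate the traffic it produces. Sections 7 and 8 treat the body and the tail of the distribution of $L$, and Section 9 completes the proofs of (1.3) and (1.4).

## 2. The Dips

Let $N(t)$ be the number of customers present at time $t$, and let
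$$\Phi(T)=\mathrm{Ex}\Bigl[\max_{0\le t\le T}N(t)-N(0)\Bigr].$$
The constant $\pi$ enters through the estimate
$$\Phi(T)=2\sqrt{\lambda T/\pi}+O(1+T\sqrt\lambda).\tag{2.1}$$

The departures in $(0,T]$ of customers who arrived after time 0 form a Poisson process of intensity $\lambda(1-\bar G(t))=O(\lambda t)$. Replace this process by a copy independent of everything else. By Doob's inequality, the expected maximum changes by $O(T\sqrt\lambda)$. The process $N(t)-N(0)$ becomes a difference $W(t)$ of two independent Poisson processes of rate $\lambda$. By reflection, the expected maximum of $W$ is $\mathrm{Ex}|W(T)|+O(1)$. Given that $W$ makes $n$ steps, the mean of $|W(T)|$ is $\sqrt{2n/\pi}+O(1)$. Since $n$ is Poisson with mean $2\lambda T$, (2.1) follows.

A *dip* of level $k$ is a maximal interval on which $N<k$. Each departure begins one dip, and each arrival ends one. The dips covering $t$ have the levels $k>N(t)$ and are nested. Let $\nu(T)$ be the rate of occurrence of dips longer than $T$. Let $Y_T(t)$ be $N(t)$ plus the number of dips of length at most $T$ that cover $t$.

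The quantity averaged in $\Phi(T)$ is the number of dips that cover 0 and end by time $T$. Stationarity therefore gives
$$\Phi(T)=\int_0^T\nu(t)\,dt,\qquad \mathrm{Ex}[Y_T(0)-N(0)]=\Phi(T)-T\nu(T).$$
Since $\nu$ is non-increasing, $\nu(T)$ lies between the difference quotients of $\Phi$ over $[(1-\eta)T,T]$ and $[T,(1+\eta)T]$. Applying (2.1) and then letting $\eta\to0$, we find that
$$\nu(T)\sim\sqrt{\frac{\lambda}{\pi T}},\qquad \mathrm{Ex}[Y_T(0)-N(0)]\sim\sqrt{\frac{\lambda T}{\pi}}\tag{2.2}$$
whenever $T\to0$ and $\lambda T\to\infty$.

The process $Y_T$ jumps only at the endpoints of dips longer than $T$, and so at rate $2\nu(T)$. Any dip containing such a dip is also longer than $T$, so $Y_T=N$ immediately before and after each jump. Writing "osc" for maximum minus minimum, we thus have
$$\operatorname{osc}_I Y_T\le\operatorname{osc}_I N\tag{2.3}$$
for every interval $I$.

Finally, put $\Omega(d)=\sup_{h\ge0}\bigl(\operatorname{osc}_{[-h,0]}N-dh\bigr)$. For $0<d\le\lambda$,
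$$\mathrm{Ex}[\Omega(d)]=O(\lambda/d).\tag{2.4}$$
Indeed, the arrivals and the departures are each a Poisson process $P$ of rate $\lambda$. The exponential martingale shows that $\sup_h(|P(h)-\lambda h|-dh)$ exceeds $y$ with probability at most $2e^{-yd/\lambda}$, and we apply this with $d/4$ in place of $d$.

## 3. The Lower Bound

Consider any rule for which $\mathrm{Ex}[V;L>l]\ge\mu\Pr[L>l]$ for all $l$, where $\mu\in[0,1]$ is fixed. We show here that
$$\mathrm{Ex}[VL^m]\ge\frac{\lambda^m}{m+1}+\frac\mu{2\pi}\,m\lambda^{m-1}\log\lambda-O(\lambda^{m-1}).\tag{3.1}$$
Taking $\mu=1$ and $\mu=\sigma$ gives the lower bounds in (1.3) and (1.4).

Let $X_l(t)$ be the number of idle servers among the first $l$, and let $x_l$ be its mean. There are $N-l+X_l$ busy servers beyond $S_l$, so Little's formula gives
$$\lambda\,\mathrm{Ex}[V;L>l]=\lambda-l+x_l.$$
With $\Delta(l)=(l+1)^m-l^m$, summation by parts gives, for every rule,
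$$\mathrm{Ex}[VL^m]=\frac{\lambda^m}{m+1}+\frac1\lambda\sum_{l\le\lambda}\Delta(l)x_l+\sum_{l>\lambda}\Delta(l)\,\mathrm{Ex}[V;L>l]+O(\lambda^{m-1}).\tag{3.2}$$

For $0\le t\le T$, the increase $N(t)-N(0)$ is at most $X_l(0)$ plus the number of customers sent beyond $S_l$ during $(0,T]$. Hence
$$\Phi(T)\le x_l+\lambda T\Pr[L>l].$$
We may assume that $\mu>0$. Let $d=\lambda-l\ge\sqrt\lambda$. The right-hand side is at most $x_l+T(d+x_l)/\mu$. Choosing $T=\mu^2\lambda/(\pi d^2)$ and using (2.1), we obtain
$$x_l\ge\frac{\Phi(T)-Td/\mu}{1+T/\mu}=\frac{\mu\lambda}{\pi d}+O\Bigl(1+\frac{\lambda^{3/2}}{d^2}\Bigr).$$
Now $\Delta(l)=m\lambda^{m-1}+O(\lambda^{m-2}d)$, and the sum of $1/d$ over $\sqrt\lambda\le d\le\lambda$ is $\frac12\log\lambda+O(1)$. The remaining terms of the sums in (3.2) are non-negative, so (3.1) follows.

## 4. The Rule

Fix $\mu\in(\sigma,1]$ and $\delta\in(0,1)$. We construct a rule that is impartial when $\mu=1$, and that nearly attains (3.1) when $\delta$ is small. From now on $\lambda$ is large and $\Lambda=\log\lambda$. Implied constants, and positive constants $c$ and $C$, may depend on $g,m,\mu$ and $\delta$. We make no attempt to economize on powers of $\Lambda$.

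*The environment.* Put $d_*=\lambda\Lambda^{-6}$ and $l_*=\lfloor\lambda-d_*\rfloor$. Call a customer *bound* if first-fit assigns it to one of the first $l_*$ servers, and *free* otherwise. The evolution of these servers does not involve the service times of free customers. Thus, given all arrival times and the identities and service times of the bound customers, the service times of the free customers are independent with density $g$.

Give each free customer a second, independent, *ghost* service time with density $g$. Let $\tilde N$ be the number of customers present when the free customers use their ghost times. Then $\tilde N$ has the same law as $N$. Henceforth dips and the processes $Y_T$ refer to $\tilde N$. This lets us plan from the dips without conditioning on the true service times of free customers.

For $0\le j\le J$, put
$$\rho_j=\lambda\Lambda^{-50}(1+\delta)^{-j},\qquad T_j=\frac{\lambda}{\pi\rho_j^2},\qquad \tau_j=\Lambda^{-40}T_j,\qquad Y_j=Y_{T_j},$$
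where $J$ is the largest index with $\rho_J\ge\Lambda^{50}\sqrt\lambda$. Thus $J\sim\Lambda/(2\log(1+\delta))$.

For $j\ge1$, a *$j$-dip* is a dip with length in $(T_{j-1},T_j]$. Let $r_j$ be the rate of $j$-dips, and let $H_j(t)=Y_j(t)-Y_{j-1}(t)$ be the number of them covering $t$. By (2.2), uniformly in $j$,
$$\nu(T_j)\sim\rho_j,\qquad r_j\sim\delta\rho_j,\qquad \mathrm{Ex}[Y_j(0)-\tilde N(0)]\sim\frac\lambda{\pi\rho_j}.\tag{4.1}$$
Divide the time axis into *$j$-cells* of length $\tau_j$, with an independent uniform offset. The *environment* consists of all the data mentioned so far, except the true service times of the free customers.

*The classes.* We name customers by their arrival times. For $j\ge1$, a time $t$ and a free customer $a$, put
$$b_j(t)=\frac{\#\{j\text{-dips beginning in the }j\text{-cell of }t\}}{\tau_j},$$
$$\alpha_j(a)=\frac{\#\{j\text{-dips ending in the }j\text{-cell of }a\}+\delta r_j\tau_j}{\#\{\text{free arrivals in the }j\text{-cell of }a\}}.$$
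Fix intervals $[0,\mu']$ and $[\mu'',K]$, each of positive probability under $g$, with $\mu'<\mu<\mu''$ and $\bar G(K)>0$. Restrict the function $s\mapsto g(s)b_j(a+s)$ to each interval and normalize, obtaining two probability densities. Let $f_{j,a}$ be their unique mixture with mean $\mu$. Let $f$ be the density obtained in the same way from $g$ itself. Put
$$g_{j,a}=\frac{f_{j,a}+\delta g}{1+\delta},\qquad p_j(a,s)=\frac{\alpha_j(a)\,g_{j,a}(s)}{g(s)}\quad\text{for }g(s)>0.$$
If some normalization is impossible, or if $\sup_s\sum_jp_j(a,s)>1/2$, call $a$ *exceptional* and set all the $p_j(a,\cdot)$ to zero.

Independently of other customers, a free customer $a$ with true service time $s$ is put in class $j\ge1$ with probability $p_j(a,s)$. All remaining customers, bound or free, form class 0.

*The assignment.* Put
$$n_j=(\mu+\delta)r_j,\qquad l_j=\Bigl\lfloor\lambda-\delta\rho_j-\sum_{i>j}n_i\Bigr\rfloor,\qquad l_{-1}=0.$$
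By (4.1), we have $l_0>l_*$ and
$$\delta\rho_j\le\lambda-l_j=O(\rho_j),\qquad l_j-l_{j-1}\sim(\mu+2\delta)\delta\rho_j\quad(j\ge1).\tag{4.2}$$
The rule is that **a customer of class $j$ takes the first idle server of index greater than $l_{j-1}$.** The system is empty at arbitrarily remote past times, so this defines a stationary assignment. It agrees with first-fit on the first $l_*$ servers.

Given the environment and the classes, the true service times of the free customers are independent. Let $g_a$ be the conditional density for customer $a$, and $\bar G_a$ its tail. If $a$ has class $j\ge1$, then $g_a=g_{j,a}$. If $a$ has class 0, then $g_a$ is proportional to $(1-\sum_jp_j(a,\cdot))g$, and lies between $g/2$ and $2g$. Since $f_{j,a}$ vanishes beyond $K$, in all cases $g_a\ge cg$ and $\bar G_a\le C\bar G$. Hence (1.2) gives
$$g_a(s+\beta)\ge c\,\bar G_a(s)\qquad(s\ge0).\tag{4.3}$$

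The server taken by $a$ is determined by the environment, the classes and the service times of earlier customers. When $\mu=1$, every $g_a$ has mean 1. Since first-fit is impartial on the first $l_*$ servers, the whole rule is then impartial.

## 5. The Overflow

The main purpose of this section is to show that customers who have overflowed an initial segment of servers depart at a steady rate. We first fix some conventions.

An event is *negligible* if its probability is $O(\lambda^{-A})$ for every $A$. An estimate holds *uniformly* if, outside a negligible event, it holds for all indices concerned and all times in $[-\lambda^2,\lambda^2]$. By stationarity it then holds in any window of polynomial length. We write $(u,t]$ for an interval of length $h=t-u\le\lambda$, and $F(u,t]$ for the increment of a process $F$ over it.

Let $j(l)$ be the largest $j\le J$ with $l_{j-1}<l$. Let $Z_l(t)$ be the number of customers of class at most $j(l)$ at servers beyond $S_l$, and let $D_l$ count the departures of such customers. We claim that, uniformly for $l_*\le l\le\lambda$ and $z\ge\Lambda^3$,
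$$Z_l\ge z\text{ on }[u-\beta,t-\beta]\quad\Longrightarrow\quad D_l(u,t]\ge czh-C\Lambda^2.\tag{5.1}$$

We use Freedman's inequality [F]. For a martingale starting at 0 with increments bounded by 1, the probability that it reaches $y$ while its predictable variation is at most $v$ is at most $\exp(-y^2/(2v+2y))$. Suppose that polynomially many indicators are revealed in turn, and that $q$ is the sum of their conditional probabilities. Letting $v$ run through powers of 2, we see that outside a negligible event the sum of the indicators is
$$q+O(\Lambda\sqrt q+\Lambda^2).\tag{5.2}$$

Two remarks apply to every use of (5.2).

* To obtain uniform estimates, we apply it at times in $\lambda^{-5}\mathbb Z$ and round. Uniformly, an interval of length $\lambda^{-5}$ contains at most $\Lambda$ arrivals and departures.
* Integrating (1.2) gives $\bar G(s)\ge\kappa\int_s^\infty\bar G$, so $\bar G$ decays exponentially. By Markov's inequality, outside a negligible event, service times exceeding $\Lambda^2$ contribute nothing to our counts and at most 1 to our sums of conditional probabilities.

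Poisson tail bounds likewise give, uniformly and for $\tilde N$ as well as $N$,
$$N(t)=\lambda+O(\Lambda\sqrt\lambda),\qquad \operatorname{osc}_{[u,t]}N=O(\Lambda\sqrt{\lambda h}+\Lambda^2).\tag{5.3}$$

To prove (5.1), condition on the environment and the classes, and reveal the service times in order of arrival. In the following sums, $a\le v$ ranges over customers of class at most $j(l)$ who are sent beyond $S_l$. All of these are free, and each is identified before its service time is revealed. The conditional probabilities for $Z_l(v)$ sum to $q(v)=\sum_a\bar G_a(v-a)$, so (5.2) gives $q(v)\ge Z_l(v)/2-C\Lambda^2$. By (4.3), those for $D_l(u,t]$ sum to
$$\int_u^t\sum_ag_a(v-a)\,dv\ge c\int_u^tq(v-\beta)\,dv\ge czh.$$
Another application of (5.2) proves (5.1).

We next deduce that the process $B$ counting free arrivals satisfies, uniformly,
$$B(u,t]\ge cd_*h\quad\text{if }\lambda h\ge\Lambda^{15},\qquad B(t-1,t]=O(d_*).\tag{5.4}$$
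The proof of (5.1) applies also to first-fit, where everyone has class 0. For first-fit with $l=l_*$ we have $Z_l=N-l+X_l\ge d_*/2$ uniformly. Thus
$$B(u,t]=N(u,t]+X_l(u,t]+D_l(u,t]\ge X_l(u,t]+cd_*h-C(\Lambda\sqrt{\lambda h}+\Lambda^2).$$
Taking $h=\lambda$ shows that a free customer arrived in $(t-\lambda,t]$. Taking $u$ to be the last such arrival, so that $X_l(u)=0=B(u,t]$, gives $X_l(t)=O(\Lambda^2\lambda/d_*)=O(\Lambda^8)$. The same inequality now yields the first part of (5.4).

We also obtain $Z_l\le2d_*$. Choose $s_0$ with $\bar G(s_0)=1/2$. Each free customer arriving in an interval of length $s_0$ is present at its end with conditional probability at least $1/2$. By (5.2) there are $O(d_*)$ such customers, which proves the second part of (5.4).

Finally, $(N-\tilde N)(u,t]$ is the difference between the numbers of ghost and true departures of free customers. Given the arrivals and the data of the bound customers, these numbers are sums of independent indicators with the same mean. By (5.4), this mean is $O(\Lambda^2d_*h+1)$. Hence, uniformly,
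$$(N-\tilde N)(u,t]=O(\Lambda^{-1}\sqrt{\lambda h}+\Lambda^2).\tag{5.5}$$

## 6. The Classes

Let $N_j(t)$ be the number of customers of class $j$ present at time $t$, and put $M_j=\Lambda^{-19}\lambda/\rho_j$. Our object here is to prove that, uniformly for $1\le j\le J$,
$$N_j(t)=n_j+O(\Lambda^2\sqrt\lambda),\tag{6.1}$$
$$(N_j+H_j)(u,t]=O\bigl(M_j+\Lambda^{-2}\sqrt{\lambda h}+\Lambda^{23}\sqrt\lambda\,h\bigr),\tag{6.2}$$
$$N_j(u,t]=O\bigl(\Lambda^2+\Lambda^7\sqrt{\lambda h}+\Lambda^{23}\sqrt\lambda\,h\bigr).\tag{6.3}$$
The essential estimate is (6.2), which says that class $j$ absorbs the $j$-dips.

The $j$-dips beginning in a $j$-cell are longer than the cell, so they have distinct levels, all of which are values of $\tilde N$ on the cell. The same holds for those ending in it. By (5.3), both numbers are uniformly $O(\Lambda\sqrt{\lambda\tau_j})=O(M_j)$. Note that $\Lambda^{31}\le M_j\le\sqrt\lambda$. Since $\lambda\tau_j\ge\Lambda^{15}$, we may use (5.4) to obtain
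$$b_j=O(M_j/\tau_j)=O(\Lambda^{21}\rho_j),\qquad \alpha_j=O\bigl(M_j/(d_*\tau_j)\bigr)=O(\Lambda^{21}\rho_j/d_*).\tag{6.4}$$

To count dips in longer intervals we use an inequality of Wu [W, Proposition 3.1]. Let $F$ be an integrable functional of a Poisson process. Suppose that adding a point changes $F$ by at most $b$ in absolute value, and that the integral of the squared change against the intensity measure is at most $v$. Then
$$\Pr\bigl[|F-\mathrm{Ex}F|>y\bigr]\le2\exp\Bigl(-\frac y{2b}\log\Bigl(1+\frac{by}v\Bigr)\Bigr).$$

Let $F$ count the beginnings (or the ends), in an interval $I$ of length at most $\Lambda^2$, of dips of length at most $T\le1$. Insert an upward jump at a time $a$ covered by the dips $[p_1,q_1)\subset[p_2,q_2)\subset\cdots$. These become $[p_1,a),[p_2,q_1),\ldots$, and all other dips keep their endpoints. The new lengths interlace the old ones. So $F$ changes by at most 2, and does not change unless $a$ is within $T$ of $I$. Downward jumps behave in the same way, by time reversal.

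Adding a customer inserts one jump of each kind, so we may take $b=4$ and $v=O(\lambda\Lambda^2)$. Thus, uniformly, the numbers of $j$-dips beginning in $I$ and ending in $I$ are both $r_j|I|+O(\Lambda^2\sqrt\lambda)$.

Let $A_j$ be the measure with mass $\alpha_j(a)$ at each free arrival $a$. Summing over cells gives, for intervals $I$ of any length within our window,
$$\begin{aligned}A_j(I)&=\#\{j\text{-dips ending in }I\}+\delta r_j|I|+O(M_j),\\ \int_Ib_j&=\#\{j\text{-dips beginning in }I\}+O(M_j).\end{aligned}\tag{6.5}$$
If $\varphi$ has total variation $O(1)$ and is supported in an interval of length $\Lambda^2$, integration by parts therefore gives
$$\int\varphi\,dA_j=(1+\delta)r_j\int\varphi+O(\Lambda^2\sqrt\lambda),\qquad\int\varphi\, b_j=r_j\int\varphi+O(\Lambda^2\sqrt\lambda).\tag{6.6}$$

Put $e_j=\Lambda^2\sqrt\lambda/r_j=o(1)$. Apply (6.6) to translates of $g(s)$ and $sg(s)$, restricted to $[0,\mu']$ and to $[\mu'',K]$. This determines the normalizing constants and the mixture weights in $f_{j,a}$ to within factors $1+O(e_j)$, so that
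$$f_{j,a}(s)=(1+O(e_j))\,f(s)\,b_j(a+s)/r_j.\tag{6.7}$$
By (6.4) and (6.7), $\sum_j\alpha_j(a)g_{j,a}(s)/g(s)=O(\Lambda^{42}\rho_0/d_*)=O(\Lambda^{-2})$. Thus, uniformly, no customer is exceptional.

Now condition on the environment alone. The pairs consisting of the class and the service time of each free customer are independent, so (5.2) applies.

By (6.6) and (6.7), the tail of $g_{j,a}$ differs from that of $(f+\delta g)/(1+\delta)$ by $O(e_j)$, and the two tails agree beyond $K$. Integrating against $A_j$ and using (6.6), we find that $N_j(t)$ has conditional mean $(\mu+\delta)r_j+O(\Lambda^2\sqrt\lambda)$. This gives (6.1).

The conditional mean number of class-$j$ arrivals in $(u,t]$ is $A_j(u,t]$. By (6.6) and (6.7), the corresponding mean for departures is
$$\int_u^t\!\!\int g_{j,a}(v-a)\,dA_j(a)\,dv=(1+O(e_j))\int_u^t(b_j+\delta r_j)+O(1).$$
By (6.4) and (6.5), the first mean minus the second is
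$$-H_j(u,t]+O(M_j+\Lambda^{23}\sqrt\lambda\,h).$$
Each mean is $O(M_j+\Lambda^{21}\rho_jh)$, so (5.2) gives (6.2).

For $h\ge\tau_j$, estimate (6.3) follows from (6.2), (2.3) and (5.3). For $h<\tau_j$, there are uniformly $O(\lambda h+\Lambda^2)$ arrivals of all kinds in $(u,t]$. By (6.4), both conditional means are then
$$O(\Lambda^6M_jh/\tau_j+\Lambda^2)=O(\Lambda^7\sqrt{\lambda h}+\Lambda^2),$$
and (5.2) again gives (6.3).

## 7. The Body

We can now bound the mean number of idle servers. We shall prove that
$$x_l=O\Bigl(\frac\lambda{\lambda-l}\Bigr)\qquad(l\le\lambda-\Lambda^{25}\sqrt\lambda),\tag{7.1}$$
and that, with $o(1)$ independent of $j$,
$$x_{l_j}\le(1+o(1))\frac\lambda{\pi\rho_j}\qquad(1\le j\le J-C\log\Lambda).\tag{7.2}$$

For $l\le l_*$, the Erlang distribution gives $\Pr[X_l=k+1]\le(l/\lambda)\Pr[X_l=k]$. Hence $x_l\le l/(\lambda-l)$.

Call $l$ a *checkpoint* if $l_*\le l\le l_0$, or $l$ is one of the $l_j$, or $l_J<l\le\lambda-\Lambda^{25}\sqrt\lambda$. Since $x_l$ is non-decreasing, (4.2) shows that it suffices to treat checkpoints. For a checkpoint $l$, put
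$$j=j(l),\qquad d=d(l)=\lambda-l-\sum_{i>j}n_i.$$
Then $d\ge c(\lambda-l)$ and $\Lambda^{25}\sqrt\lambda\le d\le2d_*$. Also $d(l_i)\ge d$ for $0\le i<j$.

Only classes $0,\ldots,j$ use the first $l$ servers, so
$$Z_l=N-\sum_{i>j}N_i-l+X_l.\tag{7.3}$$
By (5.3) and (6.1), uniformly $Z_l\ge d/2$. Thus (5.1) gives $D_l(u,t]\ge cdh-C\Lambda^2$ at every checkpoint.

*Tracing the vacancies backward.* We iterate the usual argument that looks back to the last time a reflected process was zero. Divide the first $l$ servers into blocks numbered $0,\ldots,j$, ending at $l_0,\ldots,l_{j-1},l$. Set $u_i=0$ for $i>j$. For $i=j,\ldots,0$ in turn, choose $u_i\in[-\lambda,u_{i+1}]$ so that:

* block $i$ is full at time $u_i$, or $u_i=-\lambda$;
* no customer arriving in $(u_i,u_{i+1}]$ finds block $i$ full.

If the block is full at $u_{i+1}$, take $u_i=u_{i+1}$. Otherwise take a time just before the departure that last ended its being full, or $-\lambda$ if there is no such departure in the range.

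During $(u_i,u_{i+1}]$, no customer of class at most $i$ passes beyond block $i$. The count $Z$ belonging to the end of that block therefore changes only through departures. When block $i$ is full, all vacancies up to its end lie in earlier blocks. Apply (7.3) on each of these time intervals and add. With $h=-u_0$, we obtain, outside a negligible event,
$$X_l(0)\le-N(u_0,0]+\sum_{i=1}^JN_i(u_0,u_i]-cdh+C\Lambda^3+\lambda\mathbf 1_{\{h=\lambda\}}.\tag{7.4}$$
The last term accounts for the vacancies at time $-\lambda$, should the construction reach that time.

*A crude bound.* Substitute (5.3) and (6.3) into (7.4). Since $J\Lambda^{23}\sqrt\lambda=o(d)$, we get
$$0\le X_l(0)\le C(\Lambda^8\sqrt{\lambda h}+\Lambda^3)-cdh+\lambda\mathbf 1_{\{h=\lambda\}}.$$
This excludes $h=\lambda$, and then gives
$$h\le w:=\Lambda^{17}\lambda/d^2,\qquad X_l(0)\le\Lambda^{17}\lambda/d.\tag{7.5}$$
The argument applies at any time in our window, so the bound on $X_l$ holds uniformly.

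*The sharp bound.* Let $k\le J$ be the largest index with $\rho_k\ge d\Lambda^{-18}$, or 0 if there is none. Then $k\ge j$. Let $R$ be the number of arrivals and departures of classes above $k$ during $[-w,0]$. Class $i$ has arrival rate, and hence departure rate, at most $(1+\delta)r_i$. Therefore
$$\mathrm{Ex}[R]=O(d\Lambda^{-18}w)=O\bigl(\lambda/(\Lambda d)\bigr).$$

In (7.4), bound the contribution of the classes above $k$ by $R$. Use (6.2) for the other classes, and use (5.5) to replace $N$ by $\tilde N$. The sum $\sum_{1\le i\le k}M_i$ and the term $\Lambda^3$ are both $O(\lambda/(\Lambda d))$, and $\sqrt{\lambda h}\le dh+\lambda/d$. So the errors total $O\bigl(\Lambda^{-1}(dh+\lambda/d)\bigr)$.

Since $H_i\ge0$, and $u_i=0$ for $i>j$, we also have
$$-\sum_{i=1}^kH_i(u_0,u_i]\le Y_k(u_0)-Y_0(u_0)-Y_k(0)+Y_j(0).$$
Consequently
$$\begin{aligned}X_l(0)\le{}&\bigl[\tilde N(u_0)-Y_0(u_0)\bigr]+\bigl[Y_j(0)-\tilde N(0)\bigr]+\bigl[Y_k(u_0)-Y_k(0)\bigr]\\&-cdh+R+O\bigl(\lambda/(\Lambda d)\bigr).\end{aligned}\tag{7.6}$$
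Because $X_l\le\lambda$, the negligible event on which this fails does not affect our estimates of $x_l$.

If $j=0$, the three brackets together are a sum of increments of $\tilde N$, $Y_0$ and $Y_k$, up to sign. By (2.3) they total at most $3\operatorname{osc}_{[-h,0]}\tilde N$, and (2.4) gives (7.1).

If $j\ge1$, the first bracket is non-positive. The second is non-negative, and by (4.1) has mean $(1+o(1))\lambda/(\pi\rho_j)=O(\lambda/d)$. The third is at most $\operatorname{osc}_{[-h,0]}\tilde N$, so (2.4) again gives (7.1).

Finally, let $l=l_j$ with $1\le j\le J-C\log\Lambda$, where $C$ is sufficiently large. Then $k<J$, and so $\rho_k\le2d\Lambda^{-18}$. The third bracket is at most the number of jumps of $Y_k$ in $[-w,0]$, whose mean is
$$2\nu(T_k)w=O\bigl(\lambda/(\Lambda d)\bigr).$$
Since $d\ge\delta\rho_j$, taking expectations in (7.6) proves (7.2).

## 8. The Tail

Put $y_0=C_0\sqrt{\lambda\log\Lambda}$, with $C_0$ a sufficiently large constant. For the remaining servers we need the estimates
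$$x_l=O\Bigl(\frac\lambda{\lambda-l}\Bigr)\qquad(\lambda-\Lambda^{25}\sqrt\lambda\le l\le\lambda-y_0)\tag{8.1}$$
and
$$\sum_{l>\lambda}\Delta(l)\,\mathrm{Ex}[V;L>l]=O(\lambda^{m-1}\log\Lambda).\tag{8.2}$$

Let $Q$ be the maximum of $|N-\lambda|$ on $[-\Lambda^{52},0]$. Apply Poisson tail bounds to $N$ at integer times, and their maximal versions to the arrivals and departures in unit intervals. This gives
$$\Pr[Q>y]\le C\Lambda^{52}e^{-cy^2/\lambda}\qquad(0\le y\le\lambda).\tag{8.3}$$
Choose $C_0$ so that $\Pr[Q>y_0/2]=O(\Lambda^{-100})$. By (7.5) and (4.2), uniformly
$$X_{l_J}=O(\Lambda^{-33}\sqrt\lambda),\qquad X_l=O(\Lambda^{50}\sqrt\lambda)\quad(l\le\lambda).\tag{8.4}$$

Let $l$ be as in (8.1), so that $l>l_J$, and put $d=\lambda-l$. By (8.4), the event $Q>y_0/2$ contributes $O(\lambda/d)$ to $x_l$. On its complement, $Z_l\ge d/2$ throughout $[-\Lambda^{52},0]$.

Choose a time $u=-h$ as in Section 7 for the single block $S_{l_J+1},\ldots,S_l$, but going back no further than $-\Lambda^{51}$. Every class starts its search before this block. Hence (7.3) and (5.1) give
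$$X_l(0)\le X_l(u)-N(u,0]-cdh+C\Lambda^2.$$
If $h=\Lambda^{51}$, the right-hand side is negative by (8.4), which is impossible. So the block is full at $u$, and $X_l(u)=X_{l_J}(u)=O(\lambda/d)$. Thus $X_l(0)\le\Omega(cd)+O(\lambda/d)$, and (2.4) proves (8.1).

For (8.2), let $U$ be the sum, over $l>\lambda$, of $\Delta(l)$ times the number of busy servers beyond $S_l$ at time 0. By Little's formula, the left-hand side of (8.2) is $\mathrm{Ex}[U]/\lambda$.

A customer $a$ sent beyond $S_{l_J}$ takes the first idle server there, whose index is at most $N(a)+X_{l_J}(a)$. Outside a negligible event, all customers present at time 0 arrived after $-\Lambda^2$, we have $Q\le\lambda$, and (8.4) holds. No busy index then exceeds $\lambda+Q+\sqrt\lambda$, so
$$U=O\bigl(\lambda^{m-1}(Q+\sqrt\lambda)^2\bigr).$$
By (8.3), $\mathrm{Ex}[\min(Q,\lambda)^2]=O(\lambda\log\Lambda)$.

In all cases $U\le\sum_a(N(a)+\lambda)^m$, the sum being over the customers present at time 0. The moment formulas for a Poisson process bound the second moment of this sum by a polynomial in $\lambda$. By the Cauchy–Schwarz inequality, the negligible event contributes $o(1)$ to $\mathrm{Ex}[U]$. This proves (8.2).

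## 9. The Moments

It remains to substitute our estimates into (3.2). We shall find that the rule of Section 4 satisfies
$$\mathrm{Ex}[VL^m]\le\frac{\lambda^m}{m+1}+\Bigl(\frac{\mu+2\delta}{2\pi}\cdot\frac\delta{\log(1+\delta)}+o(1)\Bigr)m\lambda^{m-1}\log\lambda.\tag{9.1}$$

By (7.1) and (8.1), the ranges $l\le l_0$ and $l_J<l\le\lambda-y_0$ contribute $O(\lambda\log\Lambda)$ to $\sum x_l$. Since $x_{l+1}\le x_l+1$, the range $\lambda-y_0<l\le\lambda$ contributes $O(y_0^2)=O(\lambda\log\Lambda)$.

By (4.2) and (7.2), the range $l_{j-1}<l\le l_j$ contributes at most
$$(l_j-l_{j-1})\,x_{l_j}\le(1+o(1))\frac{(\mu+2\delta)\delta\lambda}\pi$$
for all but $O(\log\Lambda)$ values of $j\ge1$. Each of the other values contributes $O(\lambda)$, by (7.1). Since $J\sim\Lambda/(2\log(1+\delta))$ and $\Delta(l)\le m(\lambda+1)^{m-1}$ for $l\le\lambda$, formulas (3.2) and (8.2) give (9.1).

For $\mu=1$ the rule is impartial. Letting first $\lambda\to\infty$ and then $\delta\to0$ gives the upper bound in (1.3). Letting $\mu$ also decrease to $\sigma$ gives the upper bound in (1.4). Together with (3.1), this proves both formulas.

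## 10. Conclusion

For densities of bounded variation satisfying (1.2), we have found how much of the second term in (1.1) survives complete knowledge of the future.

Some assumption on the service times is necessary. If they all equal 1, first-fit places as many customers as possible on the first $l$ servers in each busy period, for every $l$ at once (see Borst and Bradonjić [B1, Section 4.1]). The optimal coefficient is then $1/2$. If instead $V$ is $\sigma$ plus an exponential variable of mean $1-\sigma$, the coefficient in (1.4) tends to $1/(2\pi)$ as $\sigma\to1$. The coefficient is thus discontinuous at constant service times, by a factor of $\pi$.

We do not know whether the error terms in (1.3) and (1.4) can be reduced to $O(\lambda^{m-1})$, as they can in the lower bound (3.1). Nor do we know the optimal coefficient for a dispatcher who foresees the arrivals but not the service times.
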